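\documentclass[11pt]{amsart}
\usepackage[top=2.2cm,left=2.8cm,right=2.8cm,bottom=2.8cm]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}^d}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Dd}{\mathcal{D}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Qq}{\mathcal{Q}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title[Turnpike thresholds for MFGC with alignment]{Turnpike thresholds and perpetual motion for mean field games of controls with alignment}
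\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We study the long time behavior of second-order mean field games of controls (MFGC) on the $d$-dimensional torus, in which each agent is drawn to a fraction $\lambda\in(-1,1)$ of an average of the controls of the others. The control cost is quadratic and the coupling is $V(x)+g(m)$, with $g$ nondecreasing. When the average is taken over the whole population, uniqueness can fail for every $\lambda>0$. We prove that all smooth solutions nevertheless satisfy an exponential turnpike estimate if $\lambda\le\frac12+\frac cd$, with an absolute constant $c>0$, for every positive viscosity and all smooth data with positive initial density. For $d\ge2$ and $\lambda>\min\{\frac{\pi^2}{16},\frac12+\frac1d\}$ we construct, for every such viscosity and $g$, a potential $V$ with a nonstationary time-periodic solution. The threshold below which the turnpike property holds for all data is therefore $\frac12+\Theta(\frac1d)$. For local averages, given by a convolution kernel with averaging constant $\kappa$, we prove the turnpike estimate when $|\lambda|\kappa<\frac12$ and $\inf g'$ is large compared with the squared viscosity. The order $1/\kappa$ is optimal for $d\ge2$: for every $\lambda\ne0$, of either sign, there are a kernel with $|\lambda|\kappa<4$ and a potential for which the crowd can circulate steadily.
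\end{abstract}

\maketitle

\section{Introduction}

Mean field games (MFG) describe the equilibria of a continuum of small, identical agents \cite{LL07,HMC06}. In mean field games of controls (MFGC), the agents react to the actions of the others as well as to their positions \cite{GPV14,CL18,Kob22}. A basic example is the crowd model of Achdou and Kobeissi \cite{AK21}, where moving with velocity $\alpha$ costs $\frac12|\alpha-\lambda Z|^2$ and $Z$ is an average of the velocities of the other agents. Alignment, that is $\lambda>0$, violates the monotonicity condition of Lasry--Lions type used in \cite{CL18,Kob20}. Several equilibria were computed for the same data in \cite{AK21} and by Zorkot \cite{Zor26}, who proved that Newton's method converges locally near each stable one. Stability is obtained in \cite{Zor26} under monotonicity, or for $|\lambda|$ below a threshold which is not explicit and depends on the data. This leads to a basic question about the model: how strong can the alignment be before it sustains a motion of the crowd by itself?

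For MFG, the statement that equilibria spend most of a long horizon near a stationary state is called the turnpike property. It was proved for monotone couplings by Cardaliaguet, Lasry, Lions and Porretta \cite{CLLP12,CLLP13}, see also \cite{Por18,CP19}, and under displacement monotonicity in \cite{CM24}. Cirant and Porretta \cite{CP21} and Cecchin, Conforti, Durmus and Eichinger \cite{CCDE24} allow non-monotone couplings which are small in terms of the viscosity and of the data. Cirant and De Bernardi \cite{CDB25} study a local turnpike property, and Karuturi \cite{Kar26} a spectral transition for translation invariant interactions through the states. In the opposite direction, aggregating couplings produce oscillating and periodic solutions \cite{Cir19,CN18,CC21}, and the admissible loss of monotonicity tends to zero with the viscosity \cite[Remark 3.2]{CP21}. The asymptotic behavior of MFGC is discussed in the recent preprint \cite{GMR26}. We know of no earlier work that locates the loss of the turnpike property in the alignment model.

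We show that alignment behaves quite differently from aggregation: it has a threshold which does not depend on the viscosity or on the costs. Suppose first that $Z$ is the mean control of the whole population. Uniqueness can then fail for every $\lambda>0$ (Remark~\ref{rem:nonunique}). Still, all equilibria have the exponential turnpike property, for all data, up to a critical value $\lambda_c(d)$, and we prove that
\begin{equation}\label{eq:intro}
\frac12+\frac{c_*}{d}\ \le\ \lambda_c(d)\ \le\ \min\Big\{\frac{\pi^2}{16},\ \frac12+\frac1d\Big\},\qquad d\ge2,
\end{equation}
with an absolute constant $c_*>0$ (Theorems~\ref{thm:global} and~\ref{thm:periodic}). Above the upper bound, for a suitable potential, the crowd can run along a closed track forever, however strong its aversion to congestion. The value $\frac12$ has a simple meaning: following a crowd of velocity $Z$ costs $\frac12(1-\lambda)^2|Z|^2$, and standing still costs $\frac12\lambda^2|Z|^2$. The correction of order $1/d$ arises because the velocities of the crowd at different times cannot all be nearly orthogonal. We obtain it by doubling the time variable and using the divergence structure of a Jacobian determinant in the two times.

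For local averages we introduce a constant $\kappa$ of the kernel, equal to one for the global average. The turnpike property holds if $|\lambda|\kappa<\frac12$ and the coupling is strongly monotone, with a constant that is large compared with $\nu^2$, where $\nu$ is the viscosity (Theorem~\ref{thm:local}). For $d\ge2$, the number $\frac12$ cannot be replaced by $4$ for any $\lambda\neq0$ (Theorem~\ref{thm:mill}). In particular, arbitrarily weak anti-alignment can sustain a steady circulation for a suitable kernel and potential. This concerns the case of nonconstant kernels left aside in \cite[Remark 3.8]{Zor26}; for a constant kernel, anti-alignment is monotone.

Our starting point is the identity behind the exact benchmark of \cite[Appendix A]{Zor26}: the local average of $D\log m$ is again a logarithmic gradient. We combine it with Nelson's current velocity \cite{Nel67}, which is also standard for Schr\"odinger bridges \cite{CGP16}. The duality computation is that of \cite{LL07,CLLP12}, Lipschitz truncation is taken from \cite{AF84}, and potential formulations of MFGC appear in \cite{BHP21}. As far as we know, the new contributions are the thresholds themselves, the argument in two time variables, and the two constructions of perpetual motion.

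All results are for the quadratic alignment cost on the torus. The turnpike theorems are estimates for every smooth solution; we do not discuss existence on a finite horizon, for which see \cite{Kob22}. The exact value of $\lambda_c(d)$ is not determined, and Theorem~\ref{thm:local} does not cover the strongly aligned, short-range regime of the experiments in \cite{AK21,Zor26}.

Section~\ref{sec:model} fixes the setting. Section~\ref{sec:local} contains the basic identities and the turnpike theorem for general kernels, and Section~\ref{sec:global} the lower bound in \eqref{eq:intro}. The periodic and the circulating solutions are built in Section~\ref{sec:motion}, and Section~\ref{sec:conclusions} lists some open problems. Two technical lemmas are proved in the appendices.

\section{The model}\label{sec:model}

Let $\T=\mathbb R^d/\mathbb Z^d$, and let $\Pp$ be the set of smooth positive probability densities on $\T$. Integrals without a domain are taken over $\T$. On $(0,T)\times\T$ we consider
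\begin{equation}\label{eq:mfgc}
\begin{cases}
-\partial_tu-\nu\Delta u+\frac12|Du|^2-\lambda Z\cdot Du=V(x)+g(m),\\[2pt]
\partial_tm-\nu\Delta m+\dv(m\alpha)=0,\qquad \alpha=\lambda Z-Du,\\[2pt]
Z=\dfrac{K*(m\alpha)}{K*m+\eps},\\[6pt]
u(T)=G,\qquad m(0)=m_0 .
\end{cases}
\end{equation}
Here $u$ is the value function of an agent with dynamics $\mathrm dX_t=\alpha_t\dd t+\sqrt{2\nu}\dd B_t$, running cost $\frac12|\alpha-\lambda Z|^2+V+g(m)$ and terminal cost $G$, and $m$ is the density of the crowd. We call the case $K\equiv1$, $\eps=0$ the \emph{global average}; then $Z(t)=\int m\alpha$. Any other constant kernel reduces to it by a change of $\lambda$.

\subsection{Assumptions}
The following hypotheses are in force throughout.
\begin{enumerate}[(i)]
\item $\nu>0$, $|\lambda|<1$, $V,G\in C^\infty(\T)$ and $m_0\in\Pp$.
\item $g\in C^\infty([0,\infty))$ and $\theta:=\inf g'\ge0$.
\item $K\in C^\infty(\T)$, $K\ge0$, $\eps\ge0$ and $\min K+\eps>0$.
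\end{enumerate}
Solutions are understood to be smooth, so that $m(t)\in\Pp$. Adding a constant to $g$ only changes $u$ by a function of time, and we assume $g\ge0$. We set $\Gamma(s)=\int_0^sg$. Unless otherwise stated, constants may depend on the data in (i)--(iii), but not on $T$ or on the solution.

The \emph{averaging constant} of the kernel is
\begin{equation}\label{eq:kappa}
\kappa=\sup_{\mu\in\Pp}\ \max_{\T}\ \frac{(K^2*\mu)^{1/2}}{K*\mu+\eps}.
\end{equation}
It equals $1$ for the global average. If $b=\max(K+\eps)/\min(K+\eps)$, the Kantorovich inequality gives
\begin{equation}\label{eq:kantorovich}
\kappa\le\frac{1+b}{2\sqrt b}.
\end{equation}

\subsection{The turnpike property}
The flux in the Fokker--Planck equation is $mv$, where $v=\alpha-\nu D\log m$ is the \emph{current velocity}. The crowd is at rest when $v=0$.

\begin{definition}\label{def:tp}
System \eqref{eq:mfgc} has the \emph{turnpike property} if there are $\bar m\in\Pp$ and $C,\omega>0$ such that, for every $T\ge1$, every solution on $[0,T]$ and every $t\in[0,T-1]$,
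\[
\sup_{t\le s\le t+1}\|m(s)-\bar m\|_{L^1}^2+\int_t^{t+1}\!\!\int m\,|\alpha-\nu D\log\bar m|^2\le C\big(e^{-\omega t}+e^{-\omega(T-t)}\big).
\]
\end{definition}

A solution of the first three equations of \eqref{eq:mfgc} on $\mathbb R\times\T$, with $m(t)\in\Pp$, is called \emph{periodic} if $(u+\Lambda t,m,Z)$ is periodic in time for some $\Lambda\in\mathbb R$. It is \emph{stationary} if this triple does not depend on time. A periodic or stationary solution with $v\not\equiv0$ rules out the turnpike property for $m_0=m(0)$ and $G=u(0)$. Indeed, $(u+\Lambda T,m,Z)$ solves \eqref{eq:mfgc} whenever $T$ is a multiple of the period, and the estimate at times near $T/2\to\infty$ would give $m\equiv\bar m$ and $\alpha\equiv\nu D\log\bar m$.

\section{Turnpike estimates for general kernels}\label{sec:local}

\subsection{The system for the current velocity}
For $\mu\in\Pp$ let
\[
\Qq[\mu]=\lambda\Delta\log(K*\mu+\eps)+\tfrac{\lambda^2}2|D\log(K*\mu+\eps)|^2 .
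\]

\begin{lemma}\label{lem:change}
Set $W=K*m+\eps$ and
\[
v=\alpha-\nu D\log m,\qquad Y=Z-\nu D\log W,\qquad \phi=u+\nu\log m-\lambda\nu\log W .
\]
The first three lines of \eqref{eq:mfgc} are equivalent to
\begin{equation}\label{eq:cont}
\partial_tm+\dv(mv)=0,\qquad v=\lambda Y-D\phi,\qquad Y=\frac{K*(mv)}W,
\end{equation}
\begin{equation}\label{eq:hj}
-\partial_t\phi+\tfrac12|v|^2-\tfrac{\lambda^2}2|Y|^2+\nu\lambda(1-\lambda)Y\cdot D\log W
=V+g(m)-2\nu^2\frac{\Delta\sqrt m}{\sqrt m}+\nu^2\Qq[m].
\end{equation}
\end{lemma}
\begin{proof}
Since $K*(mD\log m)=DW$, the second and third lines of \eqref{eq:mfgc} are equivalent to \eqref{eq:cont}. They imply $\partial_tW+\dv(WY)=0$. With $r=\log m$ and $s=\log W$, we then have
\begin{align*}
-\partial_tu&=-\partial_t\phi-\nu(v\cdot Dr+\dv v)+\lambda\nu(Y\cdot Ds+\dv Y),\\
-\nu\Delta u&=\nu\dv v+\nu^2\Delta r-\lambda\nu\dv Y-\lambda\nu^2\Delta s,\\
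\tfrac12|Du|^2-\lambda Z\cdot Du&=\tfrac12|v+\nu Dr|^2-\tfrac{\lambda^2}2|Y+\nu Ds|^2 .
\end{align*}
We add these identities and use $\Delta r+\frac12|Dr|^2=2\Delta\sqrt m/\sqrt m$.
\end{proof}

\begin{lemma}\label{lem:rest}
There is a stationary solution with $v=0$. That is, there are $\bar m\in\Pp$ and $\bar\Lambda\in\mathbb R$ with
\begin{equation}\label{eq:rest}
V+g(\bar m)-2\nu^2\frac{\Delta\sqrt{\bar m}}{\sqrt{\bar m}}+\nu^2\Qq[\bar m]=\bar\Lambda .
\end{equation}
\end{lemma}
\begin{proof}
Fix $M\ge1$. To a continuous probability density $\mu$ associate $\psi^2$, where $\psi>0$ is the $L^2$-normalized ground state of $-2\nu^2\Delta+V+g(\min\{\mu,M\})+\nu^2\Qq[\mu]$. These potentials are uniformly bounded. The map is therefore continuous in the uniform norm, with relatively compact range, and Schauder's theorem gives a fixed point, with $\psi\in C^2$. At a minimum point of $\psi$ we have $\psi\le1$ and $\Delta\psi\ge0$, so the eigenvalue is bounded above independently of $M$. Hence $-\Delta\psi\le C\psi$, and $\psi\le C'$ independently of $M$. For large $M$ the truncation is inactive, and $\bar m=\psi^2$ is smooth by elliptic regularity.
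\end{proof}

We fix such an $\bar m$. For smooth $n\ge0$ and $\mu\in\Pp$, define
\begin{gather*}
I(n)=\int_{\{n>0\}}\frac{|Dn-nD\log\bar m|^2}{n},\qquad \Hh(\mu)=\int\mu\log\frac\mu{\bar m},\\
e(\mu)=\frac{\nu^2}2I(\mu)+\int\Gamma(\mu|\bar m),\qquad \Gamma(\mu|\bar m)=\Gamma(\mu)-\Gamma(\bar m)-g(\bar m)(\mu-\bar m).
\end{gather*}
The density $\bar m$ is bounded above and below, so it satisfies a logarithmic Sobolev inequality. Together with the classical comparisons between relative entropy, Hellinger distance and total variation, this gives
\begin{equation}\label{eq:lsi}
\tfrac14\|\mu-\bar m\|_{L^1}^2\le\int(\sqrt\mu-\sqrt{\bar m})^2\le\Hh(\mu)\le Ce(\mu).
\end{equation}
By (ii), we also have $e(\mu)\ge\frac\theta2\|\mu-\bar m\|_{L^1}^2$. The functional $e$ is convex. Since $I(\mu)=4\int|D\sqrt\mu|^2+4\int\mu\,\Delta\sqrt{\bar m}/\sqrt{\bar m}$, its first variation is
\[
e'[\mu]=g(\mu)-g(\bar m)-2\nu^2\Big(\frac{\Delta\sqrt\mu}{\sqrt\mu}-\frac{\Delta\sqrt{\bar m}}{\sqrt{\bar m}}\Big),
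\]
and $B(\mu,m):=e(\mu)-e(m)-\int e'[m](\mu-m)\ge0$. By \eqref{eq:rest}, equation \eqref{eq:hj} reads
\begin{equation}\label{eq:hj2}
\begin{gathered}
-\partial_t\phi+\tfrac12|v|^2-\tfrac{\lambda^2}2|Y|^2=\bar\Lambda+e'[m]+R,\\
R=\nu^2\big(\Qq[m]-\Qq[\bar m]\big)-\nu\lambda(1-\lambda)Y\cdot D\log W .
\end{gathered}
\end{equation}
Along a solution we write
\[
k(t)=\int m|v|^2,\qquad e(t)=e(m(t)),\qquad \Dd=k+e .
\]
The Cauchy--Schwarz inequality and the smoothness of $K$ give
\begin{equation}\label{eq:YR}
\|Y\|_\infty\le\kappa\sqrt k,\qquad \|R\|_\infty\le L\big(\nu^2\|m-\bar m\|_{L^1}+\nu\sqrt k\big),
\end{equation}
where $L$ depends only on $K$ and $\eps$, and $L=0$ if $K$ is constant.

\subsection{Comparison with other flows}
A \emph{flow} is a pair $(\hat m,\hat v)$, smooth in space and piecewise smooth in time, such that $\hat m(t)\in\Pp$, $\hat m$ is continuous, and $\partial_t\hat m+\dv(\hat m\hat v)=0$. Given a solution, set
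\[
h(t,\mu)=\int\phi(t)\,(\mu-m(t)),\qquad\mu\in\Pp .
\]

\begin{lemma}[Duality identity]\label{lem:dual}
For every flow,
\begin{equation}\label{eq:dual}
\begin{aligned}
\frac{\mathrm d}{\mathrm dt}h(t,\hat m(t))={}&\frac12\int m|v-\lambda Y|^2-\frac12\int\hat m|\hat v-\lambda Y|^2+\frac12\int\hat m|v-\hat v|^2\\
&+e(m)-e(\hat m)+B(\hat m,m)+\int R\,(m-\hat m).
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:hj2} and $D\phi=\lambda Y-v$,
\[
\partial_t\phi+\hat v\cdot D\phi=\tfrac12|v-\hat v|^2-\tfrac12|\hat v-\lambda Y|^2-\bar\Lambda-e'[m]-R .
\]
Integration against $\hat m$ gives the derivative of $\int\phi\,\hat m$. We subtract the same formula for the flow $(m,v)$.
\end{proof}

The next lemma, proved in Appendix~\ref{app:connect}, takes the place of uniform bounds on $m$ and $Du$.

\begin{lemma}\label{lem:connect}
Any $\mu,\mu'\in\Pp$ are joined by a flow on $[0,1]$ such that
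\[
\int_0^1\Big(\int\hat m|\hat v|^2+e(\hat m)\Big)\dd t\le C\big(e(\mu)+e(\mu')\big).
\]
\end{lemma}

Define $N(t)=h(t,\bar m)$ and
\[
S(t)=\frac12\int m|v-\lambda Y|^2-\frac{\lambda^2}2\|Y\|_\infty^2+e(m)+\int R\,(m-\bar m).
\]
By \eqref{eq:lsi}, \eqref{eq:YR}, and \eqref{eq:dual} for the flow $(\bar m,0)$,
\begin{equation}\label{eq:N}
|S|\le C\Dd,\qquad N'\ge S+\frac12\int\bar m|v|^2 .
\end{equation}

\begin{lemma}\label{lem:ends}
For every $\eta>0$ there is $C_\eta$ such that, for $\mu\in\Pp$, $T\ge1$ and $0\le t\le T-1$:
\begin{enumerate}[(a)]
\item $\int_t^{t+1}(S-\eta\Dd)\le h(t+1,\mu)+C_\eta\big(e(t)+e(\mu)\big)$;
\item $\int_t^{t+1}(S-\eta\Dd)\le-h(t,\mu)+C_\eta\big(e(t+1)+e(\mu)\big)$;
\item $h(T,\mu)\le C(1+e(\mu))$;
\item $\int_0^TS\le C_\eta+\eta\int_0^1\Dd$.
\end{enumerate}
\end{lemma}
\begin{proof}
For any flow, put $\hat k=\int\hat m|\hat v|^2$. By \eqref{eq:lsi} and \eqref{eq:YR},
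\[
\frac12\int\hat m|\hat v-\lambda Y|^2\le\frac{\lambda^2}2\|Y\|_\infty^2+\frac{\hat k}2+\kappa(k\hat k)^{1/2},\qquad
\Big|\int R\,(\bar m-\hat m)\Big|\le C\big(\Dd\,e(\hat m)\big)^{1/2}.
\]
Hence \eqref{eq:dual} gives $\frac{\mathrm d}{\mathrm dt}h(t,\hat m)\ge S-\eta\Dd-C_\eta(\hat k+e(\hat m))$. We integrate this over $[t,t+1]$ along the flow of Lemma~\ref{lem:connect}, from $m(t)$ to $\mu$ for (a), and from $\mu$ to $m(t+1)$ for (b), and use $h(s,m(s))=0$.

For (c), write $\phi(T)=[G+\nu\log\bar m-\lambda\nu\log W(T)]+\nu\log(m(T)/\bar m)$. The bracket is bounded, and
\[
\int\log\frac{m(T)}{\bar m}\,(\mu-m(T))\le\Hh(\mu)-\Hh(m(T))\le Ce(\mu).
\]
Finally, $\int_1^TS\le N(T)-N(1)$ by \eqref{eq:N}, and (d) follows from (a) and (c) with $t=0$ and $\mu=\bar m$.
\end{proof}

\subsection{Exponential convergence}

\begin{proposition}\label{prop:criterion}
Suppose that there are $C_1,c_1,T_0>0$ such that every solution with $T\ge1$ satisfies $\int_0^T\Dd\le C_1$, and every solution with $T\ge T_0$ satisfies $N'\ge c_1\Dd$ on $[0,T]$. Then the turnpike property holds. Both hypotheses are satisfied if $S\ge c_1\Dd$ along every solution.
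\end{proposition}
\begin{proof}
The last assertion follows from \eqref{eq:N} and Lemma~\ref{lem:ends}(d) with $\eta=c_1/2$.

Let $T\ge T_0$ and $F(a)=\int_a^{T-a}\Dd$. If $2a+4\le T$, let $t_1$ and $t_2$ be minimum points of $\Dd$ on $[a,a+1]$ and on $[T-a-1,T-a]$. By Lemma~\ref{lem:ends}(a),(b) with $\mu=\bar m$ and $\eta=1$, and by $|S|\le C\Dd$,
\[
c_1F(a+2)\le N(t_2-1)-N(t_1+1)\le C\big(F(a)-F(a+2)\big).
\]
Thus $F(a+2)\le\frac C{C+c_1}F(a)$, and $F(a)\le Ce^{-\omega a}$ for $0\le a\le T/2$. Taking $a=\min\{t,T-t-1\}$, we obtain
\[
\int_t^{t+1}\Dd\le C\big(e^{-\omega t}+e^{-\omega(T-t)}\big).
\]
For $T<T_0$ this estimate follows from the first hypothesis. To conclude, note that $\int m|\alpha-\nu D\log\bar m|^2\le2k+4e$. Moreover, $\Hh(m)$ and the modulus of its derivative $\int mv\cdot D\log(m/\bar m)$ are at most $C\Dd$. Hence $\sup_{[t,t+1]}\Hh(m)\le C\int_t^{t+1}\Dd$, and we use \eqref{eq:lsi}.
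\end{proof}

\begin{theorem}\label{thm:local}
Assume (i)--(iii). There is $C_K\ge0$, depending only on $K$ and $\eps$ and equal to zero if $K$ is constant, such that \eqref{eq:mfgc} has the turnpike property whenever
\begin{equation}\label{eq:cond}
|\lambda|\kappa<\tfrac12\qquad\text{and}\qquad\big(\tfrac12-|\lambda|\kappa\big)\,\theta\ge C_K\nu^2 .
\end{equation}
\end{theorem}
\begin{proof}
Let $\sigma=\frac12-|\lambda|\kappa\in(0,\frac12]$ and $C_K=2(L+L^2)$. By \eqref{eq:YR},
\[
\frac12\int m|v-\lambda Y|^2-\frac{\lambda^2}2\|Y\|_\infty^2\ge\frac12\big[(1-|\lambda|\kappa)^2-\lambda^2\kappa^2\big]k=\sigma k .
\]
With $x=\|m-\bar m\|_{L^1}$, we also have
\[
\Big|\int R\,(m-\bar m)\Big|\le\frac\sigma2k+\Big(L+\frac{L^2}{2\sigma}\Big)\nu^2x^2\le\frac\sigma2k+\frac\theta4x^2\le\frac\sigma2k+\frac12e .
\]
Therefore $S\ge\frac\sigma2\Dd$, and Proposition~\ref{prop:criterion} applies.
\end{proof}

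Condition \eqref{eq:cond} does not involve $V$, $G$ or $m_0$, and it becomes weaker as the viscosity decreases.

\section{The global average beyond one half}\label{sec:global}

In this section $K\equiv1$ and $\eps=0$. Then $Y=Z=\int mv$, $R=0$, and
\begin{equation}\label{eq:Sglobal}
|Z|^2\le k,\qquad S=\tfrac12k-\lambda|Z|^2+e .
\end{equation}
The gradient of \eqref{eq:hj2} gives $\partial_tv+D(\frac12|v|^2)=\lambda Z'+De'[m]$. Integrating against $mv$, we find that
\begin{equation}\label{eq:E}
E=\tfrac12k-\tfrac\lambda2|Z|^2-e\quad\text{is constant in time.}
\end{equation}

\subsection{A rigidity lemma in two time variables}
We write $X\lesssim X'$ if $X\le CX'$ with an \emph{absolute} constant $C$, which in particular does not depend on $d$.

\begin{lemma}\label{lem:rigid}
There is an absolute constant $c_0>0$ with the following property. Let $\Sigma=[0,1]^2$, $H\in C^1(\Sigma)$ and $\delta>0$. Let $z:[0,1]\to\mathbb R^d$, $\ell:[0,1]\to[0,\infty)$ and $w:\Sigma\to[0,\infty)$ be continuous, and set $\sigma=|\ell-1|+\ell-|z|^2$. Suppose that
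\begin{gather*}
|z|^2\le\ell,\qquad H(s,s)=0,\qquad|\partial_2H(t,s)-z(t)\cdot z(s)|\le\sqrt{\ell(s)}\,w(t,s),\\
\int_0^1\sigma\le\delta,\qquad\int_\Sigma\big(|\partial_1H|+w^2\big)\le\delta .
\end{gather*}
Then $\delta\ge c_0/d$.
\end{lemma}
\begin{proof}
We may assume that $\delta$ is smaller than a suitable absolute constant.

\emph{Step 1 (Lipschitz truncation).} For a function $f$ on $\Sigma$ let $f^*(t,s)=f(s,t)$, and put
\[
F=|\partial_1H|+|\partial_1H|^*+w^2+(w^2)^*+\sigma(t)+\sigma(s).
\]
Then $F=F^*$, $\int_\Sigma F\le4\delta$ and $|\nabla H|\le2+F$. Let $\mathcal M$ be the Hardy--Littlewood maximal operator, applied to functions extended by zero, and let $\mathcal G=\{p\in(0,1)^2:\mathcal MF(p)\le1\}$. This set is symmetric, $F\le1$ on $\mathcal G$, and $|\Sigma\setminus\mathcal G|\lesssim\delta$ by the weak $L^1$ inequality. We use the classical estimate (see \cite{AF84})
\[
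|H(p)-H(p')|\lesssim|p-p'|\big(\mathcal M|\nabla H|(p)+\mathcal M|\nabla H|(p')\big),\qquad p,p'\in\Sigma .
\]
It shows that $H|_{\mathcal G}$ has a Lipschitz extension $f$ to $\Sigma$ with $|\nabla f|\lesssim1$. We have $\nabla f=\nabla H$ almost everywhere on $\mathcal G$.

Since $H$ vanishes on the diagonal, $\int_\Sigma|H|\le\int_\Sigma|\partial_1H|\le\delta$. In particular $|f|\le1$ at some point of $\mathcal G$. Hence $|f|\lesssim1$ on $\Sigma$, and $\int_\Sigma|f|\lesssim\delta$.

\emph{Step 2 (the Jacobian).} In the sense of distributions,
\[
J:=\partial_2f\,\partial_1(f^*)-\partial_1f\,\partial_2(f^*)=\partial_2\big(f\,\partial_1(f^*)\big)-\partial_1\big(f\,\partial_2(f^*)\big).
\]
Fix $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[\frac14,\frac34]$. Then
\[
\Big|\int_\Sigma\chi(t)\chi(s)J\Big|\lesssim\int_\Sigma|f|\lesssim\delta .
\]
Let $a(t,s)=z(t)\cdot z(s)$. Almost everywhere on $\mathcal G$ we have $\ell(t),\ell(s)\le2$, and therefore
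\[
J=\partial_2H\,(\partial_2H)^*-\partial_1H\,(\partial_1H)^*\ge\tfrac12a^2-3F .
\]
Since $|J|\lesssim1$ outside $\mathcal G$, it follows that $\int_{\mathcal G}\chi(t)\chi(s)a^2\lesssim\delta$.

\emph{Step 3 (the dimension).} Let $\Omega=\{\sigma\le\frac12\}$. Its complement in $[0,1]$ has measure at most $2\delta$, and $\frac12\le|z|^2\le\frac32$ on $\Omega$. The symmetric $d\times d$ matrix $P=\int_\Omega\chi\,z\otimes z$ thus satisfies $\tr P\gtrsim1$. As $|a|\le\frac32$ on $\Omega^2$ and $|\Sigma\setminus\mathcal G|\lesssim\delta$,
\[
\frac{(\tr P)^2}d\le\tr(P^2)=\int_{\Omega^2}\chi(t)\chi(s)a^2\lesssim\delta .\qedhere
\]
\end{proof}

\subsection{The turnpike theorem}

\begin{theorem}\label{thm:global}
There is an absolute constant $c_*>0$ such that the following holds. Assume (i)--(ii), and let $d\ge1$, $K\equiv1$, $\eps=0$ and
\[
-1<\lambda\le\frac12+\frac{c_*}d .
\]
Then \eqref{eq:mfgc} has the turnpike property.
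\end{theorem}
\begin{proof}
If $\lambda<\frac12$, then $S\ge(\frac12-\max\{\lambda,0\})\Dd$ by \eqref{eq:Sglobal}, and Proposition~\ref{prop:criterion} applies. Let now $\frac12\le\lambda\le\frac12+\delta$, where $\delta=c_*/d$ and $c_*\le\frac1{10}$ is chosen in Step 3. Then
\begin{equation}\label{eq:Sdelta}
0\le\tfrac12(k-|Z|^2)+e-S\le\delta k .
\end{equation}
Consider a solution with $T\ge1$ and set $A=\int_0^Tk$. We verify the two hypotheses of Proposition~\ref{prop:criterion}.

\emph{Step 1 (first bounds).} We apply \eqref{eq:dual} to the flow $\hat m(t,x)=m_0(x-\lambda\int_0^tZ)$, $\hat v=\lambda Z$. Here $e(\hat m)\le C$ and $\int m|v-\lambda Z|^2\ge(1-\lambda)^2k$, so Lemma~\ref{lem:ends}(c) yields
\begin{equation}\label{eq:linear}
\int_0^T\Dd\le CT .
\end{equation}
By \eqref{eq:Sdelta} and Lemma~\ref{lem:ends}(d) with $\eta=\delta$,
\begin{equation}\label{eq:defect}
\int_0^T\big(k-|Z|^2+e\big)\le4\delta A+C .
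\end{equation}
To bound $\int_0^T\Dd$ it is therefore enough to bound $A$.

Suppose that $A\ge A_0$, where $A_0$ is large depending on the data. Then $T\ge2$ by \eqref{eq:linear}, and each of the finitely many data-dependent constants in Steps 1 and 2 is at most $\delta A$. By \eqref{eq:E}, we have $(1-\lambda)k=2E+2e-\lambda(k-|Z|^2)$. Hence, with $\bar k=A/T$, \eqref{eq:Sdelta} and \eqref{eq:defect} give
\begin{equation}\label{eq:small1}
\int_0^T\big(k-|Z|^2+e+|S|+|k-\bar k|\big)\lesssim\delta A .
\end{equation}

\emph{Step 2 (doubling the time).} For $t,s\in[1,T]$ let
\[
H_0(t,s)=h(t,m(s)),\qquad k(t,s)=\int m(s)|v(t)|^2,\qquad B(t,s)=B(m(s),m(t)).
\]
Identity \eqref{eq:dual} for the constant flow $(m(s),0)$ reads
\begin{equation}\label{eq:dt}
\partial_tH_0=S(t)-e(s)+\tfrac12k(t,s)+B(t,s).
\end{equation}
Moreover $\partial_sH_0=\int(\lambda Z(t)-v(t))\cdot m(s)v(s)$, so that
\begin{equation}\label{eq:ds}
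|\partial_sH_0-\lambda Z(t)\cdot Z(s)|\le\sqrt{k(s)\,k(t,s)}.
\end{equation}
We integrate \eqref{eq:dt} in $t$, and bound $H_0(T,s)-H_0(1,s)$ by Lemma~\ref{lem:ends}(a),(c) with $\mu=m(s)$ and $\eta=\delta$:
\[
\int_1^T\big(\tfrac12k(t,s)+B(t,s)\big)\dd t\le C(1+e(s))+\delta\int_0^1\Dd-\int_0^TS+Te(s).
\]
Now integrate in $s$. By \eqref{eq:linear}, the first term contributes at most $C'T\le\delta AT$. By \eqref{eq:small1}, the others contribute $\lesssim\delta AT$. Since $B\ge0$, a second use of \eqref{eq:dt} and \eqref{eq:small1} gives
\begin{equation}\label{eq:small2}
\int_{[1,T]^2}\big(|\partial_tH_0|+k(t,s)\big)\lesssim\delta AT=\delta\bar kT^2 .
\end{equation}

\emph{Step 3 (bounded kinetic energy).} Map $[1,T]$ affinely onto $[0,1]$, and set
\[
H=\frac{H_0}{\lambda\bar k(T-1)},\qquad z=\frac Z{\sqrt{\bar k}},\qquad\ell=\frac k{\bar k},\qquad w^2=\frac{k(t,s)}{\lambda^2\bar k}.
\]
By \eqref{eq:small1}, \eqref{eq:ds} and \eqref{eq:small2}, these functions satisfy the hypotheses of Lemma~\ref{lem:rigid} with $C_0\delta$ in place of $\delta$, where $C_0$ is absolute. Thus $C_0c_*\ge c_0$. We choose $c_*<c_0/C_0$ and reach a contradiction. Hence $A<A_0$, and $\int_0^T\Dd\le C_1$ by \eqref{eq:defect}.

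\emph{Step 4 (monotonicity of $N$).} Let $x=\|m-\bar m\|_{L^1}$ and $X=\frac12\int(m+\bar m)|v|^2$. By \eqref{eq:N}, $N'\ge X-\lambda|Z|^2+e$. Writing $Z=\frac12\int(m+\bar m)v+\frac12\int(m-\bar m)v$, we find
\begin{equation}\label{eq:near}
|Z|\le\big(1+\sqrt{x/2}\big)\sqrt X .
\end{equation}
Recall that $\lambda\le\frac35$. At times when $x\le\frac18$, it follows that $N'\ge\frac1{16}X+e\ge\frac1{32}\Dd$.

At all other times, $e\ge c_2>0$ by \eqref{eq:lsi}. Since $|E|\le\Dd(t)$ for every $t$, we have $|E|\le C_1/T\le c_2/5$ for $T\ge T_0:=5C_1/c_2$. Then \eqref{eq:E} gives $\frac15k\le e+E\le\frac65e$, and
\[
N'\ge S\ge e-\tfrac1{10}k\ge\tfrac25e\ge\tfrac1{32}\Dd .
\]
Thus $N'\ge\Dd/32$ on $[0,T]$ whenever $T\ge T_0$.
\end{proof}

\begin{remark}[Uniqueness can fail for every $\lambda>0$]\label{rem:nonunique}
The following example makes explicit a mechanism described in \cite[Section 1.1]{AK21}. Let $d=T=1$, $V=g=0$, $G=\cos2\pi x$, and let $u^0$ be the value function for $\lambda=0$. For a constant $Z$, the first equation of \eqref{eq:mfgc} is solved by $u=u^0(t,x+\lambda Z(1-t))$, and $\int m\,\partial_xu$ is constant in time. We thus obtain a solution for each zero of
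\[
F(Z)=(1-\lambda)Z+\int m_0(x)\,\partial_xu^0(0,x+\lambda Z)\dd x .
\]
By the Hopf--Cole formula, $\partial_{xx}u^0(0,0)=1-s_\nu/(2\nu)$, where $s_\nu$ is the variance of the density on $\mathbb R$ proportional to $\exp(-(y^2/2+G(y))/(2\nu))$. The function $y^2/2+G(y)$ is even and is not minimal at $0$, so $s_\nu$ stays away from zero as $\nu\to0$. Take $\nu$ small, and then $m_0$ even and concentrated near $0$. Then $F$ is odd, $F'(0)<0$ and $F(+\infty)=+\infty$, and there are at least three solutions.
\end{remark}

\section{Solutions that never come to rest}\label{sec:motion}

\subsection{Periodic solutions for the global average}
Let $K\equiv1$, $\eps=0$ and $0<\lambda<1$. We work with period one in time, and $\iint$ denotes integration over $\mathbb T\times\T$. A pair $(m,\alpha)$ is \emph{admissible} if $m\ge0$ is continuous on $\mathbb T\times\T$ with unit mass at each time, $\alpha\in L^2(\mathbb T;C(\T;\mathbb R^d))$, and $\partial_tm-\nu\Delta m+\dv(m\alpha)=0$ in the sense of distributions. For $z\in L^2(\mathbb T;\mathbb R^d)$, set
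\begin{gather*}
\J(m,\alpha,z)=\iint\Big(\frac12m|\alpha-\lambda z|^2+Vm+\Gamma(m)\Big)+\frac{\lambda(1-\lambda)}2\|z\|_{L^2}^2,\\
\Phi(z)=\inf_{(m,\alpha)\ \mathrm{admissible}}\J(m,\alpha,z).
\end{gather*}
The following lemma is proved in Appendix~\ref{app:response}.

\begin{lemma}\label{lem:response}
Let $V\ge0$. The functional $\Phi$ is weakly sequentially lower semicontinuous on $L^2(\mathbb T;\mathbb R^d)$. For every local minimum point $z$ of $\Phi$ there is a smooth periodic solution with $Z=z$.
\end{lemma}

We look for a local minimum near the velocity of a closed curve. For $1\le n\le d/2$, let
\[
\gamma(t)=\frac1{2\pi\sqrt n}\Big(\frac{\cos2\pi jt}j,\frac{\sin2\pi jt}j\Big)_{j=1}^n,
\]
completed by zeros to a vector of $\mathbb R^d$. This defines an embedded closed curve in $\T$, and
\[
|\gamma'|=1,\qquad\gamma'(t+y)\cdot\gamma'(t)=c(y):=\frac1n\sum_{j=1}^n\cos2\pi jy .
\]
Let $\mathcal O=\{\gamma'(\cdot+y):y\in\mathbb T\}$, a compact subset of $L^2(\mathbb T;\mathbb R^d)$. The next lemma treats a deterministic crowd confined to the curve. Its hypothesis is the classical condition for lying in the flat part of a one-dimensional effective Hamiltonian \cite{LPV}.

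\begin{lemma}\label{lem:lock}
Assume that
\begin{equation}\label{eq:lock}
\int_0^1\sqrt{2\lambda(1-c(y))}\dd y>1 .
\end{equation}
Then there is $r>0$ with the following property. Let $(m_t)_{t\in\mathbb T}$ be a weakly continuous family of probability measures on $\gamma(\mathbb T)$, let $m=m_t\dd t$, and let $\alpha\in L^2(m)$ satisfy $\partial_tm+\dv(m\alpha)=0$. If $\operatorname{dist}_{L^2}(z,\mathcal O)\le r$, then
\[
\J_0(m,\alpha,z):=\frac12\iint|\alpha-\lambda z|^2\dd m+\frac{\lambda(1-\lambda)}2\|z\|_{L^2}^2\ge\frac{1-\lambda}2,
\]
and equality implies $z\in\mathcal O$.
\end{lemma}
\begin{proof}
\emph{Step 1 (moving coordinates).} After a shift of time, $z=\gamma'+\zeta$ with $\|\zeta\|_{L^2}\le r$. Test the continuity equation with $\varphi(t,x)\psi(x)$, where $\varphi$ is arbitrary and $\psi$ vanishes on the curve. This gives $\alpha\cdot D\psi=0$ $m$-almost everywhere, so $\alpha$ is tangent to the curve. Write $x=\gamma(t+y)$ and $\alpha=(1+b)\gamma'(t+y)$, and let $\rho_t$ be the law of $y$ under $m_t$. Then $\rho=\rho_t\dd t$ solves $\partial_t\rho+\partial_y(b\rho)=0$ on $\mathbb T^2$.

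\emph{Step 2 (calibration).} Let $p_0=\lambda(1-c)$ and $p_1=\sqrt{2p_0}$. For $y\ne0$ we have $0<p_0<p_1$, and $\int_0^1p_0=\lambda<1<\int_0^1p_1$. Hence there is a smooth $q\ge0$ on $\mathbb T$ such that
\[
q=0\ \text{near }0,\qquad p_0+q<p_1\ \text{for }y\ne0,\qquad\int_0^1q=1-\lambda .
\]
The function $q-(1-\lambda)$ has a periodic primitive, so $\int_{\mathbb T^2}bq\dd\rho=(1-\lambda)\int_{\mathbb T^2}b\dd\rho$. Since $\J_0=\iint(\frac{1-\lambda}2|\alpha|^2+\frac\lambda2|\alpha-z|^2)\dd m$, we obtain
\[
\J_0-\frac{1-\lambda}2=\int_{\mathbb T^2}\ell\dd\rho,\qquad\ell=\frac{1-\lambda}2b^2+bq(y)+\frac\lambda2\big|(1+b)\gamma'(t+y)-z(t)\big|^2 .
\]
Choose a smooth $\chi:\mathbb T\to[0,1]$ which vanishes near $0$ and equals $1$ on the support of $q$. Where $\chi<1$, we have $\ell\ge\frac{1-\lambda}2b^2$. For $\zeta=0$, the function $\ell$ equals $\frac12b^2+(p_0+q)b+p_0$. This polynomial in $b$ has negative discriminant for $y\neq0$, so it is at least $2c_1(1+b^2)$ on the support of $\chi$, for some $c_1>0$. For general $\zeta$ it follows that, on this support,
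\[
\ell\ge2c_1(1+b^2)-|\zeta|(2+|b|)\ge c_1(1+b^2)-C|\zeta|^2 .
\]
Combining the two bounds with the weights $1-\chi^2$ and $\chi^2$, we get everywhere
\begin{equation}\label{eq:calib}
\ell\ge c_2(b^2+\chi^2)-C|\zeta(t)|^2\chi^2,\qquad c_2>0.
\end{equation}

\emph{Step 3 (conclusion).} Let $\mathcal E=\int_{\mathbb T^2}(b^2+\chi^2)\dd\rho$ and $M(t)=\int_{\mathbb T}\chi^2\dd\rho_t$. Since $M'=2\int_{\mathbb T}\chi\chi'b\dd\rho_t$, we have $\max M\le\int_0^1(M+|M'|)\le C\mathcal E$. By \eqref{eq:calib},
\[
\J_0-\frac{1-\lambda}2\ge(c_2-Cr^2)\,\mathcal E\ge\frac{c_2}2\,\mathcal E
\]
for $r$ small. If $\J_0=\frac{1-\lambda}2$, then $b=0$ and $\int_{\mathbb T^2}\ell\dd\rho=0$. Thus $\rho_t=\rho_0$ for all $t$, and $z=\gamma'(\cdot+y)$ for $\rho_0$-almost every $y$.
\end{proof}

\begin{theorem}\label{thm:periodic}
Let $d\ge2$, $K\equiv1$, $\eps=0$ and
\[
\min\Big\{\frac{\pi^2}{16},\ \frac12+\frac1d\Big\}<\lambda<1 .
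\]
For every $\nu>0$ and every $g$ satisfying (ii), there is $V\in C^\infty(\T)$ for which there exists a periodic solution whose density is not constant in time. In particular, the turnpike property fails for suitable $m_0$ and $G$.
\end{theorem}
\begin{proof}
\emph{Step 1 (choice of the curve).} For $n=1$ the integral in \eqref{eq:lock} equals $4\sqrt\lambda/\pi$, so \eqref{eq:lock} holds if $\lambda>\pi^2/16$. Otherwise $\frac12+\frac1d<\lambda\le\pi^2/16$, which forces $d\ge4$, and we take $n=\lfloor d/2\rfloor$. We have $\int_0^1c=0$ and $\int_0^1c^2=\frac1{2n}$, and $\sqrt{1-c}\ge1-\frac c2-\frac{c^2}2$ for $|c|\le1$. Hence $\int_0^1\sqrt{1-c}\ge1-\frac1{4n}$, and \eqref{eq:lock} follows from
\[
\frac12\Big(1-\frac1{4n}\Big)^{-2}\le\frac12\Big(1+\frac1{2d-3}\Big)^2\le\frac12+\frac1d<\lambda .
\]

\emph{Step 2 (confinement).} Let $V_0\ge0$ be smooth and vanish exactly on $\gamma(\mathbb T)$. Choose $\mu_j\in\Pp$ with $\int\operatorname{dist}(x,0)\mu_j\le j^{-2}$. Then choose $\tau_j>0$ tending to zero so fast that $\tau_j\|D\log\mu_j\|_\infty\to0$ and $\tau_j^2\int\Gamma(\mu_j)\to0$. Let $\J_j$ and $\Phi_j$ correspond to the viscosity $\tau_j\nu$, the potential $jV_0$ and the coupling $\tau_j^2g$. The admissible pair $m=\mu_j(x-\gamma(t))$, $\alpha=\gamma'+\tau_j\nu D\log m$ shows that
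\[
\limsup_j\Phi_j(\gamma')\le\frac{(1-\lambda)^2}2+\frac{\lambda(1-\lambda)}2=\frac{1-\lambda}2 .
\]
With $r$ as in Lemma~\ref{lem:lock}, the set $\mathcal B=\{z:\operatorname{dist}_{L^2}(z,\mathcal O)\le r\}$ is weakly compact. By Lemma~\ref{lem:response}, $\Phi_j$ attains its minimum over $\mathcal B$ at some $z_j$. Choose admissible pairs with $\J_j(m_j,\alpha_j,z_j)\le\Phi_j(z_j)+1/j$.

\emph{Step 3 (the minimum is interior).} We have $\iint m_j|\alpha_j|^2\le C$ and $\iint V_0m_j\le C/j$. For smooth $\varphi$, the functions $t\mapsto\int\varphi\,m_j(t)$ are bounded in $H^1(\mathbb T)$. Along a subsequence, therefore, $m_j(t)\rightharpoonup m_t$ uniformly in $t$, where $m_t$ is supported on the curve, $z_j\rightharpoonup z\in\mathcal B$, and $\|z_j\|_{L^2}$ converges. In particular $z_jm_j\rightharpoonup zm$. By compactness and lower semicontinuity for fields bounded in $L^2(m_j)$ \cite[Theorem 5.4.4]{AGS}, we may also assume that $m_j\alpha_j\rightharpoonup m\alpha$, where $\alpha\in L^2(m)$ and
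\[
\iint|\alpha-\lambda z|^2\dd m\le\liminf_j\iint m_j|\alpha_j-\lambda z_j|^2 .
\]
The limit solves $\partial_tm+\dv(m\alpha)=0$. Since $V_0,\Gamma\ge0$,
\[
\J_0(m,\alpha,z)+\frac{\lambda(1-\lambda)}2\Big(\lim_j\|z_j\|_{L^2}^2-\|z\|_{L^2}^2\Big)\le\frac{1-\lambda}2 .
\]
Lemma~\ref{lem:lock} now shows that $z\in\mathcal O$ and $\|z_j\|_{L^2}\to\|z\|_{L^2}$, so $z_j\to z$ strongly. For large $j$, the point $z_j$ is thus nonzero and interior to $\mathcal B$. By Lemma~\ref{lem:response} it yields a periodic solution $(\tilde u,\tilde m,z_j)$ for the data $(\tau_j\nu,jV_0,\tau_j^2g)$.

\emph{Step 4 (rescaling).} Fix such a $j$ and let $\tau=\tau_j$. Then
\[
u=\tau^{-1}\tilde u(t/\tau,x),\qquad m=\tilde m(t/\tau,x),\qquad Z=\tau^{-1}z_j(t/\tau)
\]
is a periodic solution for $\nu$, $g$ and $V=j\tau^{-2}V_0$, with $Z\not\equiv0$. If $m$ were constant in time, testing $\dv(mv)=0$ with $\phi$ would give $k=\lambda|Z|^2\le\lambda k$, and hence $Z\equiv0$.
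\end{proof}

Theorems~\ref{thm:global} and~\ref{thm:periodic} together locate the threshold.

\begin{corollary}\label{cor:threshold}
For the global average, let $\lambda_c(d)$ be the supremum of the numbers $\lambda_0\le1$ such that the turnpike property holds for every $\lambda\in(-1,\lambda_0)$ and all data satisfying (i)--(ii). Then \eqref{eq:intro} holds for every $d\ge2$.
\end{corollary}

\begin{remark}
The periodic solutions do not bifurcate from the state of rest. Let $0<\lambda<1$, and suppose that a periodic solution satisfies $\|m(t)-\bar m\|_{L^1}<2(\lambda^{-1/2}-1)^2$ for all $t$. Then \eqref{eq:N} and \eqref{eq:near} give $N'>0$ whenever $\Dd>0$. As $N$ is periodic, $v=0$ and $m=\bar m$.
\end{remark}

\subsection{Steady circulation for local averages}
A local average need not be a contraction in $L^2(m)$, because the normalization makes the influence between two groups unequal. This allows motion for small $|\lambda|$. As in the benchmark of \cite{Zor26}, we prescribe the density first and read off $V$ from the Hamilton--Jacobi equation; here $V$ does not depend on time.

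\begin{theorem}\label{thm:mill}
Let $d\ge2$, $\eps=0$ and $0<|\lambda|<1$. There is a smooth, even, positive kernel with $|\lambda|\kappa<4$ and the following property. For every $\nu>0$ and every $g$ satisfying (ii), there is $V\in C^\infty(\T)$ for which there exists a stationary solution with $v\not\equiv0$. In particular, there are at least two stationary solutions with different current velocities, and the turnpike property fails for suitable $m_0$ and $G$.
\end{theorem}
\begin{proof}
All functions will depend on $(x_1,x_2)$ only, so we take $d=2$. Let $K_a(x)=1-a\cos2\pi x_2$ for $0\le a\le a_0$, where $b:=\frac{1+a_0}{1-a_0}=49/\lambda^2$. By \eqref{eq:kantorovich}, each of these kernels satisfies $|\lambda|\kappa\le\frac12(7+\lambda^2/7)<4$.

\emph{Step 1 (two lanes).} On the circle $\mathbb T$ of the variable $x_2$, let $n=n_0\delta_0+n_1\delta_{1/2}$, with $n_0=\frac b{1+b}$ and $n_1=\frac1{1+b}$. Choose a smooth $\psi$ with $\psi(0)=(2n_0)^{-1/2}$ and $\psi(\frac12)=\operatorname{sgn}(\lambda)(2n_1)^{-1/2}$. Then $\int_{\mathbb T}\psi^2\dd n=1$, while
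\[
\lambda\int_{\mathbb T}\psi\,\frac{K_{a_0}*(\psi n)}{K_{a_0}*n}\dd n=\lambda\Big(\frac14+\frac1{2(1+b^2)}\Big)+|\lambda|\Big(\frac{\sqrt b}4+\frac{b^{3/2}}{2(1+b^2)}\Big)\ge\frac74-\frac12>1 .
\]
The strict inequality between these two integrals persists when $n$ is replaced by a nearby smooth positive probability density, which we again call $n$. Let $w(x_2)=(A\psi,1/n)$, where $A$ is large and $A\int_{\mathbb T}n\psi\in\mathbb Z$. Then
\begin{equation}\label{eq:gain}
\lambda\int_{\mathbb T}nw\cdot\frac{K_{a_0}*(nw)}{K_{a_0}*n}>\int_{\mathbb T}n|w|^2 .
\end{equation}

\emph{Step 2 (a single track).} The function $\Theta(x_2)=A\int_0^{x_2}n\psi$ maps $\mathbb T$ to $\mathbb T$. For a smooth positive probability density $\chi$ on $\mathbb T$, set
\[
m(x)=n(x_2)\,\chi(x_1-\Theta(x_2))\in\Pp .
\]
Then $W_a:=K_a*m=K_a*n$, and $mw=\chi(x_1-\Theta)(\Theta',1)$ is divergence free. For a smooth field $F$, let $\Pi F=F-D\varphi$, where $\dv(m(F-D\varphi))=0$. This is an orthogonal projection in $L^2(m)$, and $\Pi w=w$. On the six-dimensional space of fields with components in the span of $1$, $\cos2\pi x_2$ and $\sin2\pi x_2$, define the endomorphism
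\[
\mathcal T_aF=K_a*\big(m\,\Pi(F/W_a)\big).
\]

Let $a=a_0$ and $\chi\rightharpoonup\delta_0$. Then $m$ converges to the measure $m_\infty$ on the closed curve $x_1=\Theta(x_2)$ with $x_2$-marginal $n$. The fields $\Pi(F/W_a)$ are bounded in $L^2(m)$. Every limit point of $m\,\Pi(F/W_a)$ is therefore a divergence-free measure $\xi m_\infty$ with $\xi\in L^2(m_\infty)$. As in Step 1 of the proof of Lemma~\ref{lem:lock}, $\xi$ is tangent to the curve, so $\xi=\varrho w$. Since $nw=(\Theta',1)$, the divergence condition says that $\varrho$ is constant. Passing to the limit in $\int mw\cdot\Pi(F/W_a)=\int mw\cdot F/W_a$ identifies this constant, and we obtain
\[
\mathcal T_{a_0}F\longrightarrow\frac{\int_{\mathbb T}nw\cdot F/W_{a_0}}{\int_{\mathbb T}n|w|^2}\ K_{a_0}*(nw).
\]
The limit has rank one, and by \eqref{eq:gain} its trace multiplied by $\lambda$ exceeds $1$. We can thus fix $\chi$ so that $\det(\mathrm{Id}-\lambda\mathcal T_{a_0})<0$.

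\emph{Step 3 (conclusion).} The range of $\mathcal T_0$ consists of constant fields, and $|\mathcal T_0F|\le|F|$ for constant $F$. Its spectral radius is at most one, so $\det(\mathrm{Id}-\lambda\mathcal T_0)>0$. By continuity, there are $a\in(0,a_0)$ and $F\ne0$ with $F=\lambda\mathcal T_aF$. Set $K=K_a$, $Y=F/W_a$ and $v=\lambda\Pi Y=\lambda Y-D\phi$. Then $\dv(mv)=0$ and $K*(mv)=F=W_aY$. Hence \eqref{eq:cont} holds and $v\not\equiv0$. None of these objects depends on $\nu$ or $g$.

Given $\nu$ and $g$, we define $V$ by \eqref{eq:hj}, and Lemma~\ref{lem:change} gives a stationary solution. Lemma~\ref{lem:rest} provides a second one, with zero current velocity.
\end{proof}

Since $\nu$ and $g$ are arbitrary in Theorem~\ref{thm:mill}, no lower bound on $\theta/\nu^2$ can remove the restriction on $|\lambda|\kappa$ from Theorem~\ref{thm:local}.

\section{Conclusions}\label{sec:conclusions}

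For the global average, the alignment model has two distinct thresholds. Uniqueness for all data is lost as soon as $\lambda>0$, whereas all equilibria keep a common exponential turnpike, for all data, up to $\frac12+\Theta(\frac1d)$. For local averages with a strongly monotone coupling and small viscosity, the turnpike property holds when $|\lambda|\kappa<\frac12$, and for $d\ge2$ the order $1/\kappa$ is optimal over the class of kernels.

We do not know the exact value of $\lambda_c(d)$, whether $\lambda_c(2)=\pi^2/16$, or whether $d(\lambda_c(d)-\frac12)$ has a limit. Our constructions do not cover $d=1$. It would also be useful to find the threshold for a given short-range kernel, and to treat reflecting boundary conditions.

\appendix
\section{Construction of the connecting flows}\label{app:connect}

\begin{proof}[Proof of Lemma~\ref{lem:connect}]
Flows can be reversed, concatenated and rescaled in time, so it suffices to join $\mu$ to $\bar m$ in two unit time steps. Write $e=e(\mu)$.

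\emph{Step 1 (splitting off the peaks).} Let $M=2\max\bar m$. Choose a smooth convex $\vartheta$ with $\vartheta=0$ on $[0,M]$ and $\vartheta(s)=s-2M$ for $s\ge3M$. Then $s\,\vartheta'(s)^2\le C\vartheta(s)$; for $s\le3M$ this follows from $(\vartheta')^2\le2\|\vartheta''\|_\infty\vartheta$. Set
\[
\mu_2=\vartheta(\mu),\qquad\mu_1=\mu-\mu_2,\qquad\Omega=\{\mu>M\}.
\]
Outside $\Omega$ we have $\mu_1=\mu$. On $\Omega$ we have $M\le\mu_1\le2M$, $|D\mu_1|^2\le C|D\mu|^2/\mu$ and $\mu\le C(\sqrt\mu-\sqrt{\bar m})^2$. By \eqref{eq:lsi},
\[
\int_\Omega\mu\le Ce,\qquad\int_\Omega\frac{|D\mu|^2}\mu\le2I(\mu)+C\int_\Omega\mu\le Ce .
\]
Consequently
\begin{equation}\label{eq:split}
\int(\mu_1-\bar m)^2+I(\mu_1)+\int\mu_2+\int_{\{\mu_2>0\}}\frac{|D\mu_2|^2}{\mu_2}\le Ce .
\end{equation}
The function $\Gamma(2M+\mu_2)-\Gamma(2M)$ vanishes outside $\Omega$, is bounded where $\mu\le3M$, and is at most $\Gamma(\mu|\bar m)+C\mu$ where $\mu\ge3M$. Its integral is therefore at most $Ce$.

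\emph{Step 2 (diffusing the peaks).} For $0\le t\le1$ let $n_t=\exp(t\Delta)\mu_2$, $\hat m=\mu_1+n_t$ and $\hat m\hat v=-Dn_t$. The Fisher information decreases along the heat flow, and $I$ is subadditive. Hence \eqref{eq:split} gives $\int\hat m|\hat v|^2\le Ce$ and $I(\hat m)\le I(\mu_1)+I(n_t)\le Ce$. Since $\Gamma$ is convex, $g\ge0$ and $\mu_1\le2M$,
\[
\Gamma(\hat m|\bar m)\le C(\mu_1-\bar m)^2+\Gamma(2M+n_t)-\Gamma(2M).
\]
By Jensen's inequality and Step 1, the integral of the right-hand side is at most $Ce$. Thus $e(\hat m)\le Ce$.

\emph{Step 3 (interpolation).} The endpoint $\mu_*$ of this flow satisfies $e(\mu_*)\le Ce$. It also satisfies $\|\mu_*-\bar m\|_{L^2}^2\le Ce$, by \eqref{eq:split} and because $\|\exp(\Delta)\mu_2\|_\infty\le C\int\mu_2$ and $\int\mu_2\le1$. Solve $\Delta\psi=\mu_*-\bar m$, and set
\[
\hat m=(1-t^2)\mu_*+t^2\bar m,\qquad\hat m\hat v=2tD\psi,\qquad0\le t\le1 .
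\]
This is a flow from $\mu_*$ to $\bar m$. We have $\int\hat m|\hat v|^2\le4\int|D\psi|^2/\bar m\le Ce$, and $e(\hat m)\le e(\mu_*)$ by convexity.
\end{proof}

\section{The response to a periodic average control}\label{app:response}

\begin{proof}[Proof of Lemma~\ref{lem:response}]
Fix $z\in L^2(\mathbb T;\mathbb R^d)$. In the coordinates $y=x-\lambda\int_0^tz$ the terms $\lambda z\cdot D$ below disappear. This change of variables is $\frac12$-H\"older in time, and the parabolic estimates of \cite[Chapter IV]{LSU} are applied in these coordinates.

\emph{Step 1 (a truncated problem).} For $q\in C(\mathbb T\times\T)$, consider
\begin{align*}
-\partial_tw-\nu\Delta w-\lambda z\cdot Dw+\tfrac{q-\Lambda}{2\nu}\,w&=0,\\
\partial_t\hat w-\nu\Delta\hat w+\lambda z\cdot D\hat w+\tfrac{q-\Lambda}{2\nu}\,\hat w&=0 .
\end{align*}
The period maps are compact, strongly positive and adjoint to each other. By the Krein--Rutman theorem there is a unique $\Lambda\in[\min q,\max q]$ for which both equations have positive periodic solutions. These are unique under the normalizations $\max w=1$ and $\int w\hat w=1$; the last integral does not depend on time. Then $u=-2\nu\log w$, $m=w\hat w$ and $\alpha=\lambda z-Du$ satisfy
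\begin{equation}\label{eq:per}
\Lambda-\partial_tu-\nu\Delta u+\tfrac12|Du|^2-\lambda z\cdot Du=q,\qquad\partial_tm-\nu\Delta m+\dv(m\alpha)=0 .
\end{equation}
Testing the equation of any admissible pair $(m',\alpha')$ with $u$, we get
\begin{equation}\label{eq:verif}
\iint m'\big(\tfrac12|\alpha'-\lambda z|^2+q\big)=\Lambda+\tfrac12\iint m'|\alpha'-\alpha|^2 .
\end{equation}

For $q$ in a bounded set, periodicity and comparison with the heat equation bound $w$ and $\hat w$ above and away from zero, and the $L^p$ estimates bound their H\"older norms. For $M\ge2$, the map $q\mapsto V+g(\min\{m,M\})$ is thus continuous and compact on $\{0\le q\le\max V+g(M)\}$. Let $q$ be a fixed point.

\emph{Step 2 (removing the truncation).} The constants in this step depend neither on $M$ nor on $z$. Dividing the two linear equations by $w$ and $\hat w$ and integrating, we find
\[
2\nu^2\iint|D\log w|^2=2\nu^2\iint|D\log\hat w|^2=\iint q-\Lambda .
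\]
We combine this with \eqref{eq:verif}, and separate the sets $\{m\ge2\}$ and $\{m<2\}$:
\[
0\le\iint mq\le\Lambda\le\iint q\le\frac12\iint mq+\max V+g(2).
\]
Hence $\Lambda\le\iint q\le C$, and there is a time $t_0$ at which $D\log w$ and $D\log\hat w$ are bounded by $C$ in $L^2(\T)$.

Since $q-\Lambda\ge-C$, comparison with the heat equation over time intervals of length between $1$ and $2$ gives $\max w\le C\int w(t_0)$. So $w(t_0)\ge\max w/(2C)$ on a set of measure at least $1/(2C)$, and the Poincar\'e inequality yields $\log\max w\le C+\int\log w(t_0)$. The same holds for $\hat w$. By Jensen's inequality,
\[
\log\max m\le C+\int\log m(t_0)\le C .
\]
For large $M$ we therefore have $q=V+g(m)$. The Schauder estimates bound $u$ and $m$ in $C^{1+\beta/2,2+\beta}$ for some $\beta>0$, in the moving coordinates and uniformly for bounded $z$.

\emph{Step 3 (the functional $\Phi$).} By \eqref{eq:verif} and the convexity of $\Gamma$, every solution of \eqref{eq:per} with this regularity and with $q=V+g(m)$ minimizes $\J(\cdot,\cdot,z)$. Hence
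\[
\Phi(z)=\iint\big(\tfrac12m|Du|^2+Vm+\Gamma(m)\big)+\frac{\lambda(1-\lambda)}2\|z\|_{L^2}^2 .
\]
If $z_j\rightharpoonup z$, the primitives of $z_j$ converge uniformly. By Step 2, a subsequence of $(\Lambda_j,u_j,Du_j,m_j)$ converges uniformly to such a solution for $z$. The first term above is thus weakly sequentially continuous, and $\Phi$ is weakly sequentially lower semicontinuous.

Finally, let $z$ be a local minimum point of $\Phi$. The function $\J(m,\alpha,\cdot)$ lies above $\Phi$ and agrees with it at $z$, so its derivative vanishes there:
\[
-\lambda\int m(\alpha-\lambda z)+\lambda(1-\lambda)z=0,\qquad\text{that is,}\qquad z=\int m\alpha .
\]
Therefore $(u-\Lambda t,m,z)$ is a periodic solution. As $(1-\lambda)z=-\int mDu$, the function $z$ is as regular in time as $m$ and $Du$, and repeated use of the Schauder estimates shows that the solution is smooth.
\end{proof}

\end{document}
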